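\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Short Proof of Convergence for Gram Iteration\\by a Geometric Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certifying the Lipschitz constant of a linear layer requires an upper bound on a spectral norm. Delattre, Barth\'elemy, Araujo and Allauzen showed that Gram iteration produces such bounds, and that they converge with Q-order $2-\epsilon$ when the largest singular value is simple. We give a simpler proof of their theorem. The formula for a finite geometric sum writes the error as a fraction whose numerator and denominator can be bounded by inspection. The upper bound, the convergence and its order all follow from the resulting inequality, with no series expansion. We also prove the linear rate for a repeated largest singular value, and show that $\epsilon$ cannot be removed.
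\end{abstract}

\section{Introduction}

The Lipschitz constant of a neural network limits how far a perturbation of the input can move the output. It is usually bounded layer by layer, and for a linear layer it equals the largest singular value $\sigma_1$ of a matrix. Power iteration approaches $\sigma_1$ from below, so it gives no certificate. \citet{delattre2023} proposed \emph{Gram iteration} instead: replace the matrix repeatedly by its Gram matrix, then take a root of the Frobenius norm. Their main result (Theorem~3 there) says that these estimates stay above $\sigma_1$, converge to it, and do so with Q-order $2-\epsilon$.

The original proof has a separate argument for each claim, and most of it is an asymptotic computation for the third. In this paper, we obtain all three from one inequality. Take $\sigma_1=1$ and $N=2^t$. The $t$-th estimate $b$ satisfies $b^N=1+\sigma_2^N+\dots+\sigma_m^N$. Rather than expand an $N$-th root, we factor $b^N-1$:
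\[
 b-1=\frac{\sigma_2^N+\dots+\sigma_m^N}{1+b+\dots+b^{N-1}}\ .
\]
Up to a factor $m$, the numerator is $\sigma_2^N$ and the denominator is $N$. Table~\ref{tab:review} shows what this observation replaces.

The printed theorem places no condition on the matrix. Its proof (Appendix~B.1 there) restricts the superlinear order to $\sigma_1>\sigma_2$, and states a linear rate $1/2$ otherwise. The restriction is necessary, as the $2\times2$ identity matrix shows (Section~\ref{sec:examples}). Our statement makes both cases explicit, and we prove both.

\begin{table}[h]
\centering
\small
\caption{Ingredients of the two proofs. Both use the trace formula, Equation~\eqref{eq:trace}.}
\label{tab:review}
\vspace{0.1cm}
\begin{tabular}{lll}
\toprule
\textbf{Claim} & \textbf{\citet{delattre2023}} & \textbf{This paper}\\
\midrule
Upper bound & iterate $\sigma_1(G^*G)=\sigma_1(G)^2$, compare norms & left side of \eqref{eq:key}\\
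Convergence & known limit of the $\ell_\rho$-norms & right side of \eqref{eq:key}\\
Order $2-\epsilon$ & expand $\log$, expand $\exp$, extract leading terms & divide one side by the other\\
Rate $1/2$ if $\sigma_1=\sigma_2$ & stated; the expansion assumes $\sigma_1>\sigma_2$ & limit in \eqref{eq:trace}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Isolating a dominant value by repeated squaring is the principle of the Dandelin--Graeffe method for polynomial roots \citep{householder1959} and of matrix squaring for eigenvalues \citep{wilkinson1965}. The statement proved here is due to \citet{delattre2023}. We keep their first step, which identifies the estimates with Schatten norms, and reprove it in one line.

\citet{delattre2024} use Gelfand's formula to pass to other matrix norms, and state that the convergence is R-quadratic. They credit \citet{friedland1991} with an earlier version for square matrices. The method is also treated in the thesis of \citet{delattre2025}. An R-order only bounds the errors from above, and does not imply a Q-order: the sequence $2^{-4^{\lceil t/2\rceil}}$ is at most $2^{-2^t}$, yet it stalls at every other step. The 2023 proof is the only proof of the Q-order known to us, so it is our point of comparison. We have not examined the proofs in these three other works.

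Estimating an $N$-th root through the factorization of $b^N-1$ is a textbook device; see \citet[proof of Theorem~1.21 and Exercise~7 of Chapter~1]{rudin1976}. Our contribution is to notice that here it bounds the error from both sides, tightly enough to give the whole theorem.

\section{Background on Singular Values and Convergence}

Let $G\in\mathbb{C}^{p\times q}$ and $m=\min\{p,q\}$. The singular values $\sigma_1\ge\dots\ge\sigma_m\ge0$ of $G$ are the square roots of the $m$ largest eigenvalues of $G^*G$, whose other eigenvalues are zero. We set $\sigma_2=0$ if $m=1$. The Frobenius norm is given by $\norm{A}_F^2=\Tr(A^*A)$.

\begin{definition}[Q-convergence]
Consider a convergent sequence, and let $\delta_t$ be the distance from its $t$-th term to its limit. The convergence is Q-superlinear of order $\alpha\ge1$ if $\delta_{t+1}/\delta_t^{\alpha}\to0$, or if $\delta_t$ is eventually zero. It is Q-linear of rate $\mu\in(0,1)$ if $\delta_{t+1}/\delta_t\to\mu$.
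\end{definition}

Neither notion changes when the sequence is multiplied by a positive constant.

\section{Convergence of the Lipschitz Bound}
\label{sec:results}

\subsection{Gram iteration}

This section states the results, and Appendix~\ref{sec:proofs} proves them. Gram iteration and its estimates are defined for $t\ge1$ by
\[
 G^{(1)}=G\ ,\qquad G^{(t+1)}={G^{(t)}}^*G^{(t)}\ ,\qquad b_t=b_t(G)=\norm{G^{(t)}}_F^{2^{1-t}}\ .
\]

\begin{thm}[\textbf{Main result} of \citealp{delattre2023}]
\label{thm:main}
Every $G\in\mathbb{C}^{p\times q}$ has the following properties.
\begin{itemize}
\item For all $t\ge1$, we have $\sigma_1\le b_t$.
\item We have $b_t\to\sigma_1$. If $\sigma_1>\sigma_2$, the convergence is Q-superlinear of order $2-\epsilon$ for every $\epsilon\in(0,1]$. If $\sigma_1=\sigma_2>0$, it is Q-linear of rate $1/2$.
\end{itemize}
\end{thm}

The inequality behind the theorem holds at every step. It therefore also measures how far the convergence is from Q-quadratic.

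\begin{prop}
\label{prop:sharp}
Suppose that $\sigma_2>0$, and let $e_t=b_t/\sigma_1-1$. For all $t\ge1$,
\[
 m^{-3}\,2^{t-1}\le\frac{e_{t+1}}{e_t^2}\le m^3\,2^{t-1}\ .
\]
\end{prop}

The quotient is unbounded, so order $2$ fails for every matrix of rank at least two.

\subsection{Spectral norm of convolutional layers}

Let $W$ be the matrix of a convolutional layer with circular padding on $n\times n$ inputs. In the Fourier basis, $W$ is block diagonal with $n^2$ blocks $D_i$ of size $c_{\mathrm{out}}\times c_{\mathrm{in}}$, so that $\sigma_1(W)=\max_i\sigma_1(D_i)$ \citep{sedghi2019}. By Theorem~\ref{thm:main}, the quantity $B_t=\max_i b_t(D_i)$ converges to $\sigma_1(W)$ from above. This is Proposition~2 of \citet{delattre2023}. Our inequality passes to the maximum, and gives the order as well.

\begin{prop}
\label{prop:conv}
Suppose that $\sigma_2(D_i)<\sigma_1(W)$ for every $i$. Then $B_t$ converges Q-superlinearly with order $2-\epsilon$ for every $\epsilon\in(0,1]$.
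\end{prop}

In particular, several blocks may attain $\sigma_1(W)$, as happens at conjugate frequencies of a real filter.

\section{Numerical examples}
\label{sec:examples}

For $G=\operatorname{diag}(1,r)$ with $0\le r\le1$, the error has the closed form $e_t=(1+r^{2^t})^{2^{-t}}-1$. Table~\ref{tab:examples} evaluates it in the two regimes of Theorem~\ref{thm:main}. For the identity matrix we have $b_t=b_{t+1}^2$, so $e_{t+1}/e_t=1/(1+b_{t+1})\to1/2$, and the convergence is not superlinear.

\begin{table}[h]
\centering
\small
\caption{Errors $e_t$ for $G=\operatorname{diag}(1,r)$, to two significant digits.}
\label{tab:examples}
\vspace{0.1cm}
\begin{tabular}{lcccc}
\toprule
 & $t=1$ & $t=2$ & $t=3$ & $t=4$\\
\midrule
$r=1/2$ & $0.12$ & $0.015$ & $4.9\times10^{-4}$ & $9.5\times10^{-7}$\\
$r=1$ & $0.41$ & $0.19$ & $0.091$ & $0.044$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

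For a nonzero matrix, a geometric sum shows that the relative error of Gram iteration is always within a factor $m$ of $2^{-t}(\sigma_2/\sigma_1)^{2^t}$. This one fact gives the upper bound, the convergence and every order below $2$. The factor $2^{-t}$ is what prevents order $2$ itself.

\appendix

\section{Proofs of Section~\ref{sec:results}}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The case $G=0$ is trivial, and $b_t(cG)=c\,b_t(G)$ for $c>0$, so assume $\sigma_1=1$. Put $N=2^t$ and $e_t=b_t-1$. Since $G^{(2)}=G^*G$ is Hermitian, each later step is a squaring. Hence
\begin{equation}
\label{eq:trace}
 b_t^N=\Tr G^{(t+1)}=\Tr\big((G^*G)^{N/2}\big)=1+\sigma_2^N+\dots+\sigma_m^N\in[1,m]\ .
\end{equation}
Factoring $b_t^N-1$ gives
\[
 e_t=\frac{\sigma_2^N+\dots+\sigma_m^N}{1+b_t+\dots+b_t^{N-1}}\ .
\]
The numerator lies in $[\sigma_2^N,m\sigma_2^N]$. Each of the $N$ terms of the denominator lies in $[1,m]$, because $b_t^N$ does. Therefore
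\begin{equation}
\label{eq:key}
 \boxed{\ \frac{\sigma_2^N}{mN}\le e_t\le\frac{m\,\sigma_2^N}{N}\ }
\end{equation}
In particular $0\le e_t\le m/N\to0$, which proves the upper bound and the convergence.

If $\sigma_2=0$, every error is zero. If $0<\sigma_2<1$, use the right side of \eqref{eq:key} at step $t+1$, where $N$ doubles, and the left side at step $t$:
\begin{equation}
\label{eq:order}
 \frac{e_{t+1}}{e_t^{2-\epsilon}}
 \le m\,\sigma_2^{2N}\left(\frac{mN}{\sigma_2^N}\right)^{2-\epsilon}
 \le m^3N^2\sigma_2^{\epsilon N}\longrightarrow0\ .
\end{equation}

If $\sigma_2=1$, the sum in \eqref{eq:trace} tends to the number $k\ge2$ of singular values equal to $1$, so $2^t\log(1+e_t)\to\log k$. As $0<e_t\to0$, we have $\log(1+e_t)/e_t\to1$. Thus $2^te_t\to\log k>0$, and $e_{t+1}/e_t\to1/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Assume again $\sigma_1=1$. By \eqref{eq:key}, $e_{t+1}$ is within a factor $m$ of $\sigma_2^{2N}/(2N)$, and $e_t^2$ is within a factor $m^2$ of $\sigma_2^{2N}/N^2$. Their quotient is therefore within a factor $m^3$ of $N/2=2^{t-1}$.
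\end{proof}

\subsection{Proof of Proposition~\ref{prop:conv}}

\begin{proof}
Scale so that $\sigma_1(W)=1$, and let $I=\{i:\sigma_1(D_i)=1\}$. For $i\notin I$, Theorem~\ref{thm:main} gives $b_t(D_i)<1$ once $t$ is large. From then on, $B_t-1=\max_{i\in I}(b_t(D_i)-1)$. This error satisfies \eqref{eq:key} with $m=\min\{c_{\mathrm{in}},c_{\mathrm{out}}\}$ and with $\sigma_2$ replaced by $r=\max_{i\in I}\sigma_2(D_i)<1$. It vanishes if $r=0$, and otherwise \eqref{eq:order} applies.
\end{proof}

\end{document}
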